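# EXTENDED HALLEY TYPE DIRECTIONS: CONVERGENCE ORDER $2s$ WITH $s$ LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kchouk and Dussault proved that four of their high order Halley type directions converge quartically on scalar equations. Each needs at least three linear systems. We extend their definition by letting each derivative act on a sum of products of earlier directions. For every $s\ge 2$, we then construct a direction that needs $s$ linear systems, all with right-hand side $-F(x)$. If it uses $p$ derivatives and the last one is Lipschitz, its convergence order at a regular root in a Banach space is at least $\min(2s,p+1)$. On polynomial equations of degree at most $p$, the order is at least $2s$. For $s\le3$ or $p=2$, the linear systems fit the original definition. We also show that no scheme of this kind exceeds order $2s$ in all dimensions if its nodes are distinct, if its weights and quadratic coefficients are nonnegative, or if $s\le 3$.

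**AMS Subject Classification:** 49M15, 65J15

**Key Words:** Halley type directions, convergence order, Banach spaces, Chebyshev nodes

## 1. Introduction

Newton's, Chebyshev's and Halley's methods solve an equation $F(x)=0$, such as the optimality condition $\nabla f(x)=0$, by steps $x_{k+1}=x_k+d$. Kchouk and Dussault [7] placed them in a common framework, the high order Halley type (HoH) directions. Such a direction is obtained by inserting known directions into the Taylor expansion of $F$ until the equation becomes linear. The main theorem of [7] gives four directions with quartic convergence for $F:\mathbb R\to\mathbb R$.

The usual insertion argument gains one order per linear system, so it needs $p$ systems for order $p+1$. We show that $\lceil (p+1)/2\rceil$ systems suffice at a regular root of a sufficiently smooth operator between Banach spaces (Theorem 1). In particular, three systems of the form considered in [7] give order six when $p=5$. With four or more systems, the derivatives of order three and higher are applied to sums of products of known directions, whereas [7] uses single products. We also show that the number of systems cannot be reduced within two broad classes of schemes (Theorem 2). Optimality among all schemes is proved only for at most three systems.

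Section 2 recalls earlier work. Section 3 presents the directions, their convergence and their cost. Section 4 lists open questions.

## 2. Preliminaries

### 2.1. Newton's Direction and the Taylor Model

Let $X,Y$ be real Banach spaces, $D\subseteq X$ open, and $F:D\to Y$ of class $C^p$ with $p\ge2$. A root $x^*$ is *regular* if $\nabla F(x^*)$ has a bounded inverse. At a point $x$ where $\nabla F(x)$ is invertible, put

$$g=d_N=-\nabla F(x)^{-1}F(x),\qquad B_j=-\frac1{j!}\nabla F(x)^{-1}\nabla^jF(x).$$

The Taylor model of degree $p$ of the equation $F(x+h)=0$ is

$$\boxed{h=g+\sum_{j=2}^pB_jh^j}\tag{1}$$

### 2.2. Halley Type Methods

The Chebyshev, Halley and SuperHalley directions $d_C,d_H,d_{SH}$ have cubic convergence and need two linear systems. The SuperHalley method [5] is known to be quartic on quadratic equations. The quartic directions of [7] need at least one more system.

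Related high order directions and Shamanskii accelerations are studied in [8, 9]. Steihaug and Suleiman [12] analyse high order methods through approximate solutions of (1), and Tan et al. [13] implement a Halley method by automatic differentiation. By a classical result of Traub [14], a one-point method without memory using $p$ derivatives has order at most $p+1$ on general equations. The question here is how many linear systems an HoH direction needs to reach that order.

### 2.3. Extrapolations

There is a unique formal series $\delta(t)=\sum_{n\ge1}\delta_nt^n$ such that

$$\delta(t)=tg+\sum_{j=2}^pB_j\delta(t)^j,\tag{2}$$

because the coefficient of $t^n$ on the right involves only $g$ and $\delta_1,\dots,\delta_{n-1}$. Its first $p$ partial sums at $t=1$ are the extrapolation directions of Dussault [3]. We shall compare the new directions with this series.

### 2.4. Ideas from Other Fields

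The weights (4) below are the interval lengths in Uhrig's pulse sequence for quantum dynamical decoupling [15]. Yang and Liu [16] proved the general validity of that sequence by counting trigonometric degrees, and Lemma 1 is a discrete argument of the same kind.

The alternating pattern (5) is that of the Runge–Kutta methods which McLachlan [10] derives from splitting in a doubled phase space. The three-stage tableau already occurs in Aubry and Chartier [1]. To our knowledge, the use of these coefficients for root finding and their extension (6) to higher derivatives are new.

Proposition 2 is a point estimate in the style of Smale [11]. Section 3.5 uses tree expansions in the manner of Butcher [2]. Its squaring step is related to the description of Newton iterates by trees in [4].

## 3. Directions of Convergence Order $2s$

### 3.1. Notations

Let $Q$ be a homogeneous polynomial of degree $j$ in commuting variables $z_1,\dots,z_s$, and let $\mathbf d=(d_1,\dots,d_s)\in X^s$. We define $\nabla^jF(x)[Q]$ by replacing each monomial $z_{i_1}\cdots z_{i_j}$ with $\nabla^jF(x)d_{i_1}\cdots d_{i_j}$, and $B_j[Q]$ likewise. For linear forms $\lambda_1,\dots,\lambda_j$, symmetry gives

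$$B_j[\lambda_1\cdots\lambda_j]=B_j(\lambda_1(\mathbf d),\dots,\lambda_j(\mathbf d)).$$

We write $\mathbf 1=(1,\dots,1)\in\mathbb R^s$.

**Definition 1.** An *HoH scheme with $s$ stages* computes $d_1,\dots,d_s$ successively from

$$\boxed{F(x)+\nabla F(x)d_i+\sum_{j=2}^p\frac1{j!}\nabla^jF(x)[Q_{ij}]=0}\tag{3}$$

and returns $d=\sum_i b_id_i$. The *weights* $b_i$ and the homogeneous polynomials $Q_{ij}$ of degree $j$ are real and independent of $F$ and $x$. Each stage has one of two types:

- *Chebyshev type:* every $Q_{ij}$ involves only $z_1,\dots,z_{i-1}$;
- *Halley type:* $Q_{ij}=z_iP_{ij}(z_1,\dots,z_{i-1})$ for every $j$.

The *node* of stage $i$ is $c_i=\frac{\partial Q_{i2}}{\partial z_i}(\mathbf 1)$. The scheme is *factored* if every $Q_{ij}$ is a product of real linear forms.

Each stage is one linear system, and a Halley type stage has right-hand side $-F(x)$. The two types of factored stages are relations (1) and (2) of [7].

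**Remark 1.** The four directions of [7, Theorem 1] remain quartic in Banach spaces by a routine argument. Let $e=x^*-x$, with $x^*$ regular and $\nabla^3F$ Lipschitz. Suppose that the directions inserted in the second order term are $e+O(\|e\|^3)$, and that those in the third order term are $e+O(\|e\|^2)$. Subtracting Taylor's formula for $F(x+e)=0$ shows that the new direction is $e+O(\|e\|^4)$. For the extrapolation direction, first write $d_N(2d_C-d_N)=d_C^2-(d_C-d_N)^2$.

The construction below works differently. Its stages are in general only accurate to $O(\|e\|^2)$, and their errors cancel in the final sum.

### 3.2. New Directions

Fix $s\ge2$. Put $\omega=\pi/(2s)$, $\theta_i=(2i-1)\omega$, and

$$\boxed{b_i=\sin\omega\,\sin\theta_i}\qquad(1\le i\le s).\tag{4}$$

Since $b_i=\sin^2(i\omega)-\sin^2((i-1)\omega)$, these weights are positive and have sum one. Define the linear forms

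$$\boxed{u_i=4\sum_{1\le k<i,\ \ i-k\text{ odd}}b_kz_k}\qquad(0\le i\le s+1),\tag{5}$$

so that $u_0=u_1=0$. Finally, set

$$\boxed{\mathcal D=\sum_{i=1}^su_iz_i\frac{\partial}{\partial z_i},\qquad Q_{ij}=\frac{\mathcal D^{\,j-1}z_i}{(j-1)!}}\tag{6}$$

Then $Q_{ij}=z_iP_{ij}$, where

$$P_{i2}=u_i,\qquad P_{i,j+1}=\frac1j\,(u_iP_{ij}+\mathcal DP_{ij}).$$

By induction, $P_{ij}$ involves only $z_1,\dots,z_{i-1}$. All stages are therefore of Halley type.

**Definition 2.** We denote by $d^{[s]}$ the direction returned by the scheme (3)–(6).

### 3.3. Relation to Known Directions

**Proposition 1.** *The scheme defining $d^{[s]}$ is factored if $p=2$ or $s\le3$.*

*Proof.* For $p=2$, we only have $Q_{i2}=z_iu_i$. For $s=2$, we have $u_2=2z_1$ and $P_{2j}=(2z_1)^{j-1}/(j-1)!$.

For $s=3$, we have $u_2=z_1$ and $u_3=2z_2$. With $\xi=2z_2/z_1$, this gives $\mathcal Dz_1=0$, $\mathcal D\xi=z_1\xi$ and $\mathcal Dz_3=z_1\xi z_3$. Hence

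$$P_{2j}=\frac{z_1^{j-1}}{(j-1)!},\qquad P_{3j}=\frac{z_1^{j-1}T_{j-1}(\xi)}{(j-1)!},$$

where $T_0=1$ and $T_{n+1}=\xi(T_n+T_n')$. These are the Touchard polynomials. Their roots are all real, by induction and Rolle's theorem applied to $\exp(\xi)T_n(\xi)$. □

For $s=2$ and $p=3$, we obtain $d^{[2]}=\frac12(d_N+d_2)$, where

$$\Big(\nabla F(x)+\nabla^2F(x)d_N+\tfrac13\nabla^3F(x)d_N^2\Big)d_2=-F(x).$$

This first case is essentially known. It is Jarratt's method [6] applied to the cubic Taylor model. Without the third derivative, it is the SuperHalley direction.

### 3.4. Convergence

#### 3.4.1. Convergence of Order $2s$

**Theorem 1.** *Let $x^*$ be a regular root of $F$, and let $\nabla^pF$ be Lipschitz near $x^*$ with constant $K$. There are constants $\gamma,\mu>0$ and a neighbourhood of $x^*$, all independent of $s$, on which $d^{[s]}$ is well defined for every $s\ge2$ and*

$$\boxed{\|x+d^{[s]}-x^*\|\le6(24\gamma)^{2s-1}\|x-x^*\|^{2s}+\frac{2\mu K}{(p+1)!}\|x-x^*\|^{p+1}}\tag{7}$$

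*Thus the iteration $x_{k+1}=x_k+d^{[s]}$ converges locally with order at least $\min(2s,p+1)$. If $F$ is a polynomial map of degree at most $p$, the order is at least $2s$.*

The proof rests on two lemmas and a point estimate. Introduce the linear forms

$$S=\sum_{i=1}^s b_iz_i,\qquad W=\sum_{i=1}^s(-1)^ib_iz_i.$$

By (5),

$$\mathcal DS=4\Big(\sum_{i\text{ odd}}b_iz_i\Big)\Big(\sum_{i\text{ even}}b_iz_i\Big)=S^2-W^2.\tag{8}$$

The idea is that $W(\mathbf d)$ has order $s$ and affects the error only through its square.

For $1\le m\le s$, define $v^{(m)}\in\mathbb R^s$ by

$$v_i^{(m)}=\frac{\sin m\theta_i}{\sin\theta_i}.$$

This is a polynomial of degree exactly $m-1$ in $\cos\theta_i$, and the $s$ numbers $\cos\theta_i$ are distinct. So $v^{(1)}=\mathbf 1,v^{(2)},\dots,v^{(s)}$ form a basis of $\mathbb R^s$. Let $\ell_1,\dots,\ell_s$ be the dual basis of linear forms. We say that a polynomial has *valuation at least $m$* if it is a linear combination of products $\ell_{k_1}\cdots\ell_{k_j}$ with $k_1+\dots+k_j\ge m$.

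**Lemma 1.** *The form $W$ is a multiple of $\ell_s$. If a polynomial $Q$ has valuation at least $m$, so does $\mathcal DQ$.*

*Proof.* Let $1\le m\le s-1$, so that $\sin 2m\omega\neq0$. We have

$$4b_kv^{(m)}_k=4\sin\omega\,\sin m\theta_k=\frac{2\sin\omega}{\sin2m\omega}\,(\cos m\theta_{k-1}-\cos m\theta_{k+1}).$$

The sum in (5) therefore telescopes. Since $\theta_0=-\theta_1$, the result has the same form for both parities of $i$:

$$u_i(v^{(m)})=\frac{2\sin\omega}{\sin2m\omega}\,(\cos m\theta_1-\cos m\theta_i),\qquad1\le i\le s+1.\tag{9}$$

As $\theta_{s+1}=2\pi-\theta_s$, the form $u_{s+1}-u_s=4(-1)^sW$ vanishes on $v^{(1)},\dots,v^{(s-1)}$. This proves the first claim.

For the second claim, expand $z=\sum_k\ell_k(z)v^{(k)}$ in $\mathcal Dz_i=u_i(z)z_i$. For $1\le m\le s$, this gives

$$\mathcal D\ell_m=\sum_{k,l}\ell_m(w^{(k,l)})\,\ell_k\ell_l,\qquad w_i^{(k,l)}=u_i(v^{(k)})\,v_i^{(l)}.$$

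Suppose that $k+l<m$. By (9), $w_i^{(k,l)}$ is a polynomial in $\cos\theta_i$ of degree at most $k+l-1$. So $w^{(k,l)}$ lies in the span of $v^{(1)},\dots,v^{(k+l)}$, where $\ell_m$ vanishes. Hence $\mathcal D\ell_m$ has valuation at least $m$. The product rule extends this to all polynomials. □

Taking $m=1$ in (9) gives the nodes:

$$c_i=u_i(\mathbf 1)=1-\frac{\cos\theta_i}{\cos\omega},\qquad0=c_1<c_2<\dots<c_s=2.\tag{10}$$

Equation (3) reads $d_i=g+\sum_jB_j[Q_{ij}]$. Replace $g$ by $tg$. As for (2), the stages become uniquely determined formal series $d_i(t)$ without constant term. By (6) and linearity, every linear form $\lambda$ satisfies

$$\lambda(\mathbf d(t))=t\lambda(\mathbf 1)g+\sum_{j=2}^pB_j\Big[\frac{\mathcal D^{\,j-1}\lambda}{(j-1)!}\Big],\tag{11}$$

where the brackets are evaluated at $\mathbf d(t)$.

**Lemma 2.** *As formal series, $S(\mathbf d(t))=\delta(t)+O(t^{2s})$.*

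*Proof.* We first show by induction on $n$ that

$$\ell_m(\mathbf d(t))=O(t^{\min(m,n)})\qquad(1\le m\le s).$$

This is clear for $n=1$, and also for $m=1$. Assume it holds for $n$, and let $m\ge2$. Then $\ell_m(\mathbf 1)=0$. By (11) and Lemma 1, $\ell_m(\mathbf d(t))$ is a linear combination of terms

$$B_j\big(\ell_{k_1}(\mathbf d(t)),\dots,\ell_{k_j}(\mathbf d(t))\big),\qquad j\ge2,\quad k_1+\dots+k_j\ge m.$$

If every $k_r\le n$, such a term is $O(t^m)$. Otherwise one argument is $O(t^n)$ and another is $O(t)$, so the term is $O(t^{n+1})$. This completes the induction.

Thus $\ell_m(\mathbf d(t))=O(t^m)$ for all $m$. Consequently, $B_j[Q]=O(t^N)$ whenever $Q$ has valuation at least $N$.

Next, put

$$R_j=\frac{\mathcal D^{\,j-1}S}{(j-1)!}-S^j.$$

Then $R_1=0$, and (8) gives

$$R_{j+1}=\frac1j\,\mathcal DR_j-S^{j-1}W^2.$$

By Lemma 1, every $R_j$ has valuation at least $2s$. Since $S(\mathbf 1)=1$, equation (11) yields

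$$S(\mathbf d(t))=tg+\sum_{j=2}^pB_j\,S(\mathbf d(t))^j+O(t^{2s}).$$

The coefficients of $t,\dots,t^{2s-1}$ therefore obey the same recurrence as in (2). □

**Proposition 2.** *Let $\eta=\|g\|$, and let $\gamma>0$ satisfy $\|B_j\|\le\gamma^{j-1}$ for $2\le j\le p$. If $12\gamma\eta\le1$, then the $s$ linear operators defining $d^{[s]}$ are invertible, and (1) has a solution $h$ with*

$$\|h\|\le\frac1{8\gamma},\qquad\|d^{[s]}-h\|\le3\eta\,(12\gamma\eta)^{2s-1}.$$

*Proof.* The coefficients of each $u_i$ are nonnegative, and by (10) their sum is at most 2. So $\mathcal D$ maps a monomial of degree $k$ to a polynomial with nonnegative coefficients of sum at most $2k$. The coefficients of $Q_{ij}$ are therefore nonnegative, with sum at most $2^{j-1}$.

Let $y(r)=\sum_{n\ge1}y_nr^n$ be the formal solution of

$$y=r+\varphi(y),\qquad\varphi(y)=\sum_{j\ge2}(2\gamma)^{j-1}y^j.$$

By induction on $n$, the coefficients of $t^n$ in $d_i(t)$ and in $\delta(t)$ have norm at most $y_n\eta^n$.

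Put $r_0=1/(12\gamma)$ and $\bar y=1/(8\gamma)$, so that $r_0+\varphi(\bar y)=\bar y$. The partial sums $Y_N$ of $y(r_0)$ satisfy $Y_0=0$ and $Y_{N+1}\le r_0+\varphi(Y_N)$. Hence $y(r_0)\le\bar y$.

All the series therefore converge absolutely at $t=1$, with sums of norm at most $\bar y$. In particular, $h=\delta(1)$ solves (1), and the vectors $d_i(1)$ solve (3). With these vectors inserted, the operator of stage $i$ is $\nabla F(x)(I-A_i)$, where

$$\|A_i\|\le\sum_{j\ge2}(2\gamma\bar y)^{j-1}=\frac13.$$

By induction on $i$, each stage is uniquely solvable and $d_i=d_i(1)$.

The weights are positive with sum one, so Lemma 2 gives

$$\|d^{[s]}-h\|\le2\sum_{n\ge2s}y_n\eta^n\le2\bar y\,(\eta/r_0)^{2s}=3\eta\,(12\gamma\eta)^{2s-1}.\qquad\square$$

*Proof of Theorem 1.* Put $e=x^*-x$. Choose $\gamma$ and $\mu$ so that $\|B_j\|\le\gamma^{j-1}$ and $\|\nabla F(x)^{-1}\|\le\mu$ on a ball around $x^*$. Since $g=e+O(\|e\|^2)$, we can shrink the ball so that $\eta\le2\|e\|\le1/(12\gamma)$. Proposition 2 then gives

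$$\|d^{[s]}-h\|\le6(24\gamma)^{2s-1}\|e\|^{2s}.$$

Taylor's formula for $F(x+e)=0$ gives

$$\Big\|e-g-\sum_{j=2}^pB_je^j\Big\|\le\frac{\mu K}{(p+1)!}\|e\|^{p+1}.$$

Both $e$ and $h$ have norm at most $1/(8\gamma)$. On that ball, the map $v\mapsto\sum_jB_jv^j$ has Lipschitz constant at most $\sum_{j\ge2}j\,8^{1-j}=15/49<1/2$. Therefore

$$\|e-h\|\le\frac{2\mu K}{(p+1)!}\|e\|^{p+1},$$

and (7) follows. On a smaller ball, the right side of (7) is at most $\|e\|/2$, which gives local convergence. For a polynomial map of degree at most $p$, take $K=0$. □

#### 3.4.2. Illustration

For $s=3$ and $p=5$, the sixth order direction is

$$\boxed{d^{[3]}=\tfrac14(d_1+2d_2+d_3)}$$

with $d_1=d_N$, $P_{2j}=z_1^{j-1}/(j-1)!$, and

$$P_{32}=2z_2,\qquad P_{33}=z_2(z_1+2z_2),\qquad P_{34}=\tfrac13z_2(z_1^2+6z_1z_2+4z_2^2),$$

$$P_{35}=\tfrac1{12}z_2(z_1^3+14z_1^2z_2+24z_1z_2^2+8z_2^3).$$

Take $F(x)=\exp(x)-1$. The exact correction is $-x=\log(1+g)$. Table 1 shows that $d^{[3]}$ reproduces its first five terms, although no stage reproduces more than two.

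| Direction | $g$ | $g^2$ | $g^3$ | $g^4$ | $g^5$ |
|---|---|---|---|---|---|
| $d_1$ | 1 | 0 | 0 | 0 | 0 |
| $d_2$ | 1 | −1/2 | 1/6 | −7/144 | 13/960 |
| $d_3$ | 1 | −1 | 1 | −65/72 | 371/480 |
| $d^{[3]}$ | 1 | −1/2 | 1/3 | −1/4 | 1/5 |

Table 1: Exact expansion coefficients for $F(x)=\exp(x)-1$

The Rosenbrock and Wood functions tested in [7] have cubic gradients. On these problems, $d^{[s]}$ has order at least $2s$ for every $s$, already with $p=3$.

### 3.5. Per Iteration Cost

#### 3.5.1. The Least Number of Linear Systems

We say that a scheme *has order $q$ on cubic objectives* if $\|x+d-x^*\|=O(\|x-x^*\|^q)$ whenever $F=\nabla f$, the function $f$ is a polynomial of degree at most three on some $\mathbb R^n$, and $x^*$ is a stationary point with positive definite Hessian. A stage is *critical* if its node equals 2.

**Theorem 2.** *Let an HoH scheme with $s$ stages, of either type, have order $q$ on cubic objectives. Then $q\le2s$ in each of the following cases:*

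*(a) at most one stage is critical, which holds in particular if the nodes are distinct;*

*(b) the weights and the coefficients of the $Q_{i2}$ are nonnegative;*

*(c) $s\le3$.*

The scheme of $d^{[s]}$ satisfies both (a) and (b). So, within either class, the least number of linear systems giving convergence order $p+1$ is exactly

$$\boxed{\lceil(p+1)/2\rceil}$$

Only the polynomials $Q_{i2}$ act on cubic objectives, and we study them with trees. Let $\bullet$ be the tree with one leaf. Let $\tau\tau'=\tau'\tau$ be the unordered binary tree obtained by joining $\tau$ and $\tau'$ at a new root. Extend this commutative, nonassociative product bilinearly to formal series of trees. In this algebra, define

$$\delta=\bullet+\delta\delta,\qquad d_i=\bullet+Q_{i2}(d_1,\dots,d_i),\qquad d=\sum_ib_id_i.$$

For quadratic $F$, replacing $\bullet$ by $g$ and the product by $B_2$ gives the expansions of the exact correction, the stages and the direction.

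**Lemma 3.** *If the scheme has order $q$ on cubic objectives, then $d$ and $\delta$ have the same coefficient on every tree with fewer than $q$ leaves.*

*Proof.* Suppose that $d\ne\delta$. Let $m$ be the least number of leaves occurring in $d-\delta$, and let $E\neq0$ be the part with $m$ leaves. We must show that $q\le m$.

Let $X$ be the Euclidean space whose orthonormal basis consists of the trees with at most $m$ leaves. Products with more leaves are set to zero. Take

$$f(z)=\tfrac12\|z\|^2-(zz\mid z).$$

Then $x^*=0$ is stationary with Hessian $I$. Writing $M_a$ for multiplication by $a$, we have

$$\nabla f(z)=z-B(z,z),\qquad B(a,b)=ab+M_a^Tb+M_b^Ta.$$

For trees $a$ and $b$, the last two terms contain only trees with fewer leaves than $a$ and $b$ have together. So evaluating a tree with $m$ leaves using the product $B$ gives that tree plus smaller trees. The evaluation $E(B,\bullet)$ is therefore nonzero.

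At $x=-t\bullet$, we have $g=t\bullet+O(t^2)$ and $B_2=B+O(t)$. The stages and the small solution of (1) are analytic in $(B_2,g)$ near $(B,0)$. That solution is $-x$, since $\nabla f$ is quadratic. The error after one step is thus $t^mE(B,\bullet)+O(t^{m+1})$, and $q\le m$. □

*Proof of Theorem 2.* For a series $A$ and a tree $\tau$, let $\langle A,\tau\rangle$ be the coefficient of $\tau$ in $A$ multiplied by $2^\nu$, where $\nu$ counts the vertices of $\tau$ with two identical branches. Extend this linearly to finite combinations of trees. Then

$$\langle AA',\tau\tau'\rangle=\langle A,\tau\rangle\langle A',\tau'\rangle+\langle A,\tau'\rangle\langle A',\tau\rangle.$$

Put $a(\tau)=(\langle d_i,\tau\rangle)_{i\le s}$. We obtain $a(\bullet)=\mathbf 1$ and

$$a_i(\tau\tau')=\nabla Q_{i2}(a(\tau'))\cdot a(\tau),\qquad\langle\delta,\tau\tau'\rangle=2\langle\delta,\tau\rangle\langle\delta,\tau'\rangle.\tag{12}$$

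In particular, $a(\tau\bullet)=\Lambda a(\tau)$, where $\Lambda$ is the Jacobian matrix of $(Q_{i2})_{i\le s}$ at $\mathbf 1$. This matrix is lower triangular, with diagonal $c_1,\dots,c_s$.

For $k<i$, say that stage $i$ *uses* stage $k$ if $z_k$ occurs in $Q_{i2}$. It *depends on* stage $k$ if a chain of uses leads from $i$ to $k$.

A *$k$-witness of size $N$* is a combination $\tau$ of trees with at most $N$ leaves such that

$$a_1(\tau)=\dots=a_k(\tau)=0,\qquad\langle\delta,\tau\rangle\ne0.$$

The tree $\bullet$ is a 0-witness of size 1. By Lemma 3, an $s$-witness of size $N$ forces $q\le N$. If $\tau$ is a $k$-witness of size $N$, then (12) gives two rules.

- **Rule 1.** If $c_{k+1}\ne2$, then $\tau\bullet-c_{k+1}\tau$ is a $(k+1)$-witness of size $N+1$. Indeed, $a(\tau)$ is multiplied by $\Lambda-c_{k+1}I$, and $\langle\delta,\tau\rangle$ by $2-c_{k+1}$.
- **Rule 2.** If none of the stages $k+1,\dots,l$ uses another of them, then $\tau\tau$ is an $l$-witness of size $2N$. Indeed, $a_i(\tau\tau)=2Q_{i2}(a(\tau))$, and for $i\le l$ each monomial of $Q_{i2}$ contains one of $z_1,\dots,z_k$.

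Assume that $q>2s$. Discard every stage of zero weight on which no stage of nonzero weight depends. This preserves $d$, the hypotheses and the inequality $q>2s$.

Suppose first that no critical stage depends on another. If there is no critical stage, Rule 1 gives $q\le s+1\le2s$. Otherwise, let there be $\kappa\ge1$ critical stages, which together depend on $m$ other stages. Renumber so that these $m$ stages come first, then the critical ones, then the rest, keeping the original order within each group. This respects all dependencies. Apply Rule 1 to the first group, Rule 2 once to the second, and Rule 1 to the third. Since $m\le s-1$, we get

$$q\le2(m+1)+(s-m-\kappa)\le2s.$$

So some critical stage $i$ must depend on a critical stage $k$. This settles (a).

Now apply Lemma 3 to the trees $\bullet,\ \bullet\bullet,\ (\bullet\bullet)\bullet,\dots$ with at most $s+1$ leaves. It gives

$$b^T\Lambda^n\mathbf 1=2^n\tag{13}$$

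for $0\le n\le s$. By the Cayley–Hamilton theorem, the difference of the two sides obeys a linear recurrence of order $s+1$. Hence (13) holds for every $n$.

In case (b), $\Lambda$ is nonnegative and each use corresponds to a positive entry. Fix a path from $k$ through $i$ to a stage of positive weight, and let $n_0$ be its length. In the expansion of $b^T\Lambda^n\mathbf 1$ over paths, distribute $n-n_0$ loops between $k$ and $i$. This gives

$$b^T\Lambda^n\mathbf 1\ge C(n-n_0+1)2^{n-n_0}\qquad(n\ge n_0)$$

with $C>0$, which contradicts (13).

In case (c), we have $c_1=0$, so $s=3$, $k=2$, $i=3$ and $b_3\ne0$. Then $Q_{22}=2z_1z_2$ and $Q_{32}=z_3((2-\beta)z_1+\beta z_2)$ with $\beta\ne0$. For $n\ge1$,

$$\Lambda^n\mathbf 1=2^n\,\big(0,\ 2,\ 2+\beta(n-1)\big)^T,$$

which again contradicts (13). □

**Remark 2.** Theorem 2 counts linear systems within Definition 1. It makes no claim about running time. The direction $d^{[s]}$ involves $s$ different operators, and the polynomials $P_{ij}$ grow with $s$ and $p$. Chebyshev type stages share one factorization and may be cheaper on dense problems. If a stage may change both the operator and the right-hand side, which Definition 1 excludes, then $s$ Newton steps on (1) give order at least $\min(2^s,p+1)$.

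#### 3.5.2. Uniqueness of the Coefficients

**Proposition 3.** *Consider a scheme with $s\ge2$ Halley type stages, positive weights and at most one critical stage. If it has order $2s$ on cubic objectives, then its weights are given by (4), and $P_{i2}=u_i$.*

*Proof.* Without a critical stage, Rule 1 bounds the order by $s+1<2s$. If stage $k$ is critical, the two rules bound it by $s+k$. So the last stage is the critical one.

Let $\tau_0=\bullet$ and $\tau_k=\tau_{k-1}\bullet-c_k\tau_{k-1}$ for $1\le k<s$. Each $\tau_k$ is a $k$-witness of size $k+1$. If $a_{k+1}(\tau_k)=0$, we could skip one application of the rules and obtain an $s$-witness of size less than $2s$. Hence $a(\tau_0),\dots,a(\tau_{s-1})$ form a triangular basis of $\mathbb R^s$.

Consider the quadratic form $G=\sum_ib_iQ_{i2}-(\sum_ib_iz_i)^2$. By (12),

$$\nabla G(a(\tau_k))\cdot a(\tau_l)=\langle d,\tau_k\tau_l\rangle-2\langle d,\tau_k\rangle\langle d,\tau_l\rangle.$$

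By Lemma 3, this vanishes unless $k=l=s-1$. So $G$ has rank at most one. Its coefficient of $z_i^2$ is $-b_i^2$, hence $G=-(\sum_i\varepsilon_ib_iz_i)^2$ with $\varepsilon_i=\pm1$. Comparing the other coefficients gives

$$P_{i2}=2\sum_{k<i}(1-\varepsilon_i\varepsilon_k)b_kz_k.$$

If $\varepsilon_i=\varepsilon_{i+1}$, then $d_i=d_{i+1}$, which contradicts the basis property. So the signs alternate, and $P_{i2}$ has the form (5) for the given weights.

To identify these weights, define $u_i$ and $W$ from them as before. Specialize to real power series by $\bullet\mapsto t$. Then $d=t+d^2-W(\mathbf d)^2$ and $d=\delta+O(t^{2s})$, so $W(\mathbf d)=O(t^s)$.

Put $U_i=1-u_i(\mathbf d)$ and $\sigma_i=b_1+\dots+b_i$, noting that $\sigma_s=\langle d,\bullet\rangle=1$. From $U_0=U_1=1$, $U_id_i=t$ and $U_{i+1}=U_{i-1}-4b_id_i$, we get

$$U_iU_{i+1}=1-4\sigma_it\qquad(1\le i\le s).$$

Since $U_{s+1}=U_s+O(t^s)$, we have $U_s^2=1-4t+O(t^s)$. Therefore

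$$\sum_{i=1}^{s-1}(-1)^i\log(1-4\sigma_it)=(-1)^{s-1}\log U_s=\frac{(-1)^{s-1}}2\log(1-4t)+O(t^s).$$

This means that

$$\sum_{i=1}^{s-1}(-1)^i\sigma_i^m=\frac{(-1)^{s-1}}2\qquad(1\le m\le s-1).$$

The scheme of $d^{[s]}$ meets the hypotheses, so its partial sums $\sigma_i'$ satisfy the same equations. With indices in $\{1,\dots,s-1\}$, consider the multisets

$$\{\sigma_i\}_{i\text{ even}}\cup\{\sigma_i'\}_{i\text{ odd}}\qquad\text{and}\qquad\{\sigma'_i\}_{i\text{ even}}\cup\{\sigma_i\}_{i\text{ odd}}.$$

Each has $s-1$ elements, and their first $s-1$ power sums agree. By Newton's identities, they are equal. The $\sigma_i$ are distinct, so the two sequences have the same set of even-indexed values and the same set of odd-indexed values. Both are increasing, hence $\sigma_i=\sigma_i'$ for every $i$. □

## 4. Research Perspectives

### 4.1. Schemes with Several Critical Stages

For $s\ge4$, Theorem 2 leaves out schemes that have both several critical stages and some negative coefficient. For them, repeated use of Rule 2 gives the general bound $q\le2^s$. We do not know whether any of them exceeds order $2s$ in every dimension.

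### 4.2. Factored Schemes

For $s\ge4$, we do not know whether a factored scheme can reach order $2s$ on general equations. Proposition 3 fixes only the weights and the quadratic terms. Other choices of the higher order terms may be sparser than (6) and better suited to automatic differentiation.
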